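# ON THE TOTAL CURVATURE OF THE POTENTIAL REDUCTION TRAJECTORIES AND THE CENTRAL PATH FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Consider a possibly degenerate linear program $\min_x\{c^Tx;\ Ax=b,\ x\ge 0\}$, where $A$ is an integer $m\times n$ matrix whose minors are at most $\Delta$ in absolute value. We prove that its central path has total curvature $O(n^4\ln^2(n\Delta))$, for all real $b$ and $c$ for which the path exists. Assuming that the optimal value is $0$ and that $q\ge n+1$, we then treat all trajectories of the potential reduction field

$$\Phi_q(x)=-XP_{AX}\Big[Xc-\frac{c^Tx}{q}\mathbf 1\Big].$$

If the feasible set is bounded, $b$ and $c$ are integral, and $\Delta$ also bounds the minors involving them, then every trajectory has total curvature $O(qn^{6.5}\ln^2(q\Delta))$, however close to the boundary it passes. In logarithmic coordinates the same bound holds without these three conditions. The proofs divide a trajectory into $O(n^4)$ phases, in the middle of which each variable is nearly an exponential function of time.

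**1. Introduction.** Since Karmarkar's paper [10], interior point algorithms have been studied through the curves that they follow in the limit of small steps (see Bayer and Lagarias [2]). A basic question about these curves is how much they can turn. Megiddo and Shub [11] showed that an affine scaling trajectory can pass near every vertex of a Klee–Minty cube, so its total curvature can be exponential in the size of the input.

For the central path, Dedieu, Malajovich and Shub [4] proved a linear bound on average, and De Loera, Sturmfels and Vinzant [5] gave worst-case bounds that are exponential in general. Deza, Terlaky and Zinchenko [6] proposed a linear worst-case bound as a continuous analogue of the Hirsch conjecture. Allamigeon, Benchimol, Gaubert and Joswig [1] refuted it with exponentially curved paths. Their matrices have extremely large entries, so their result does not exclude a bound polynomial in the size of the input.

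Gonzaga [9] introduced a potential reduction (PR) algorithm for the problem

$$\text{(P)}\qquad \min_x\{c^Tx;\ Ax=b,\ x\ge0\}$$

with optimal value $0$. It moves along $\Phi_q(x)$, where $X=\operatorname{diag}(x)$ and $P_{AX}$ is the orthogonal projection onto the null space of $AX$. Monteiro [13] analyzed the trajectories of this field, the *PR trajectories*. He determined their limits and limiting directions, which are governed by the ratio of $q$ to the number of variables that vanish on the optimal face. Tütüncü [17] obtained primal-dual analogues. These results describe the end of a trajectory, but do not limit how much it turns before that.

The purpose of this paper is to bound the turning of entire trajectories, for an integer matrix $A$ and with no nondegeneracy assumption. We obtain three bounds.

- The central path has total curvature polynomial in $n$ and the bit length of $A$, uniformly in $b$ and $c$ (Theorem 4.1). For totally unimodular matrices, such as those of network flow problems, the bound is $O(n^4\ln^2n)$.
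- For $q\ge n+1$, every PR trajectory, drawn in the coordinates $\ln x_j$, has total curvature polynomial in $q$ and the bit length of $A$ (Theorem 4.2).
- For $q\ge n+1$, integer data and a bounded feasible set, every PR trajectory has ordinary total curvature polynomial in $q$ and the bit length of $(A,b,c)$ (Theorem 4.3).

None of the bounds involves the starting point. In particular, with Gonzaga's value $q=n+\sqrt n$, the centering term in $\Phi_q$ eliminates the behavior found by Megiddo and Shub.

The closest earlier work concerns the central path. Vavasis and Ye [18] divided it into $O(n^2)$ nearly straight parts and curved parts whose extent depends only on $A$. Monteiro and Tsuchiya [14] bounded the Sonnevend–Stoer–Zhao curvature integral in terms of $A$, and Ohara and Tsuchiya [15] did so for an information-geometric curvature. Those integrals are measured in local scaled norms and differ from the total curvature of [1], [4], [5] and [6]. To our knowledge, no bound on the latter that is polynomial in the input size was known. We borrow the grouping of variables into layers from [18] and the integration of the PR equation from [13].

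Section 2 contains the assumptions and some local estimates. In §3 we divide a trajectory into phases, and in §4 we prove the curvature bounds. Some elementary proofs are deferred to §5.

**2. Problem description and preliminary results.** This section collects the facts about curves that we need, states the problem, and derives the basic estimates for the PR field. Norms are Euclidean, and all constants in $O(\cdot)$ are absolute.

2.1. *Some facts about total curvature.* Let $v$ be a smooth, nowhere vanishing map from an interval $\mathcal I$ to $\mathbf R^n$, and put $\hat v=v/\|v\|$. The *turning* of $v$ on $\mathcal I$ is $\int_{\mathcal I}\|d\hat v/dt\|\,dt$. It does not change if $v$ is reparametrized or multiplied by a positive function. The *total curvature* of a curve is the turning of its velocity.

DEFINITION 2.1. Let $0<\varrho\le1$ and $M\ge2$. We call $v$ *$(\varrho,M)$-regular* on $\mathcal I$ if, for each $t\in\mathcal I$, it extends holomorphically to a neighborhood of the disc $|z-t|\le\varrho$, and $\|v(z)\|\le M\|v(t)\|$ on that disc.

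PROPOSITION 2.1. *If $v$ is $(\varrho,M)$-regular, then its turning on an interval of length $l$ is $O((1+l/\varrho)\ln M)$, and $\|d^2\hat v/dt^2\|=O(M^2/\varrho^2)$.*

PROPOSITION 2.2. *If $v(t)=\sum_{i=1}^ke^{\lambda_it}a_i$, with $\lambda_i\in\mathbf R$ and $a_i\in\mathbf R^n$, has no zero on $\mathcal I$, then its turning on $\mathcal I$ is at most $\pi k$.*

Both follow from classical zero-counting arguments, given in the Appendix.

2.2. *Problem description.* Let $S_F=\{x;\ Ax=b,\ x\ge0\}$ and $S_I=\{x\in S_F;\ x>0\}$. The vectors $x^{-1}$ and $\ln x$ are defined componentwise. For an index set $J$, let $\mathbf 1_J$ be its indicator vector and let $\Pi_J=\operatorname{diag}(\mathbf 1_J)$. We write $w\equiv w'$ if $w-w'\in\operatorname{range}(A^T)$. The following assumption is in force except in Theorem 4.1, which needs only part (a).

ASSUMPTION 2.1.
(a) *$A$ is an integer matrix of rank $m$, with $1\le m<n$, and the integer $\Delta$ bounds the absolute values of its $m\times m$ minors.*
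(b) *$S_I\ne\varnothing$, the optimal value of* (P) *is $0$, and $c^Tx>0$ on $S_I$.*
(c) *$q\ge n+1$.*

The next assumption is used only where indicated.

ASSUMPTION 2.2. *$S_F$ is bounded, $b$ and $c$ are integral, and $\Delta$ bounds the absolute values of all minors of* $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$.

By Hadamard's inequality, $\ln\Delta$ may be taken polynomial in the bit length of the data concerned. Put

$$\Lambda=n\ln(q\Delta).$$

The letter $K$ denotes a bound of the form $e^{O(\Lambda)}$, which may change from one occurrence to the next.

Write $P=P_{AX}$ and $f=c^Tx$. If the columns of the real matrix $Z$ form a basis of $\ker A$, let

$$W(x)=Z(Z^TX^{-2}Z)^{-1}Z^T.$$

This matrix does not depend on the choice of $Z$, and it equals $XPX$ for $x>0$. Multiplying $\Phi_q$ by $q/f$ preserves its trajectories, so we study

$$\dot x=W(x)\big(x^{-1}-(q/f)c\big).\tag{2.1}$$

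With $u=PXc/f$ and $d=X^{-1}\dot x$, we have

$$d=P\mathbf 1-qu,\qquad \dot f=f\,u^Td.\tag{2.2}$$

2.3. *Preliminary results.* We first bound the scaled velocity.

LEMMA 2.1. *On $S_I$ we have $\|u\|\le1$ and $n^{-1/2}\le\|d\|\le2q$. The maximal solutions of* (2.1) *are defined on all of $\mathbf R$.*

PROOF. If $u\neq0$, the point $x-Xu/\|u\|$ is feasible and has cost $f(1-\|u\|)$. Thus $\|u\|\le1$ and $\|d\|\le\sqrt n+q\le2q$. Since $\ln x$ has bounded velocity, solutions exist for all time.

Let $x^*$ be optimal and put $y=X^{-1}x^*\ge0$. Since $y-\mathbf 1\in\ker AX$,

$$d^T(y-\mathbf 1)=\mathbf 1^Ty-n+q\ge\mathbf 1^Ty+1.$$

As $\|y-\mathbf 1\|\le\mathbf 1^Ty+\sqrt n$, the lower bound follows. □

Relation (2.3) below is Proposition 3.4 of [13] in our time variable. Given a solution of (2.1), define

$$\dot\eta=q/f-\eta,\quad \eta(0)=1/f(0),\quad p=x(0)^{-1}-\eta(0)c,\quad \kappa=\eta f,\quad r=\dot\eta/\eta=q/\kappa-1.$$

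LEMMA 2.2. *For $t\ge0$ we have $1/3\le\kappa\le2q$, $\ -1/2\le r\le3q$, and*

$$x^{-1}\equiv\eta c+e^{-t}p.\tag{2.3}$$

PROOF. Both $Z^Tx^{-1}$ and $Z^T(\eta c+e^{-t}p)$ solve $\dot w=(q/f)Z^Tc-w$, and they agree at $t=0$. This proves (2.3). By (2.2),

$$\dot\kappa=q-\kappa+\kappa\,u^Td,\tag{2.4}$$

where $-2q\le u^Td\le\sqrt n\|u\|-q\|u\|^2\le1/4$. Hence $\dot\kappa>0$ when $\kappa=1/3$, and $\dot\kappa<0$ when $\kappa=2q$. Since $\kappa(0)=1$, the bounds follow. □

Part (b) of the next lemma is a complex version of Dikin's bound on oblique projections [7].

LEMMA 2.3. *Let $\bar x>0$ be real, and let $x\in\mathbf C^n$ satisfy $\delta:=\|\bar X^{-1}(x-\bar x)\|\le1/(8\sqrt n)$. Write $\bar P=P_{A\bar X}$. Then $W(x)$ is defined, and:*

(a) *$W(x)=\bar X\bar PH\bar P\bar X$ for a matrix $H$ with $\|H\|\le3/2$;*

(b) *$\|W(x)X^{-2}\|\le2n\Delta$;*

(c) *for all $w\in\mathbf C^n$, $\|W(x)w-W(\bar x)w\|\le5n\Delta\delta\,\|W(\bar x)w\|$, and hence $\|W(x)w\|\le2n\Delta\|W(\bar x)w\|$.*

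PROOF. Take $Z=\bar XY$, where the columns of $Y$ are an orthonormal basis of $\ker A\bar X$. The matrix $S=\bar X^2X^{-2}-I$ has norm less than $1/3$. Thus (a) holds with $H=Y(I+Y^TSY)^{-1}Y^T$.

For a basis $\mathcal B$ of $A$, let $Q_{\mathcal B}w$ be the vector of $\ker A$ that agrees with $w$ outside $\mathcal B$. Cramer's rule gives $\|Q_{\mathcal B}\|\le n\Delta$. By the Cauchy–Binet formula for weighted least squares (see [3]),

$$W(x)X^{-2}=\frac{\sum_{\mathcal B}\mu_{\mathcal B}Q_{\mathcal B}}{\sum_{\mathcal B}\mu_{\mathcal B}},\qquad \mu_{\mathcal B}=(\det A_{\mathcal B})^2\prod_{j\notin\mathcal B}x_j^{-2}.$$

This rational identity also holds for complex $x$. Each $\mu_{\mathcal B}$ has argument at most $\pi\sqrt n\,\delta\le\pi/8$ in absolute value, which proves (b).

Finally, $\bar X^{-2}W(\bar x)w\equiv w$, and $W(x)X^{-2}$ is the identity on $\ker A$. Therefore

$$W(x)w-W(\bar x)w=W(x)X^{-2}(X^2\bar X^{-2}-I)W(\bar x)w,$$

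and (c) follows from (b). □

LEMMA 2.4. *Let $\varrho_q=1/(32q\sqrt n)$. For each real $t$, a solution of* (2.1) *extends holomorphically to a neighborhood of the disc $|z-t|\le\varrho_q$. On this disc,*

$$\|X(t)^{-1}(x(z)-x(t))\|\le\frac1{8\sqrt n},\qquad |f(z)|\ge\tfrac78f(t),\qquad\|d(z)\|\le5q.$$

*For a positive solution of $\dot x=-W(x)x^{-1}$, the extension and the first inequality hold with radius $1/(16n)$.*

PROOF. Let $\bar x=x(t)$, and consider the complex points with $Ax=b$ and $\delta\le1/(8\sqrt n)$. They satisfy $|c^Tx|\ge\frac78c^T\bar x$, because $\|u\|\le1$ at $\bar x$. By Lemma 2.3(a), the right side of (2.1), multiplied by $\bar X^{-1}$, has norm at most $\frac32\cdot\frac87(\sqrt n+q)<4q$ at these points. For the second equation the bound is less than $2\sqrt n$. The claims follow from the existence theorem for holomorphic differential equations. □

**3. Global behavior of the PR trajectories.** In this section we show that a trajectory passes through only polynomially many regimes, whatever the real vectors $b$, $c$ and $x(0)$ may be. The reason is that each of these vectors gives rise to at most $n$ orders of magnitude.

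For $w\in\mathbf R^n$, define

$$\Sigma(w)=\big\{\ln(|w^Tg|/k);\ g\in\mathbf Z^n,\ \|g\|_\infty\le\Delta,\ w^Tg\ne0,\ k\in\{1,\dots,\Delta\}\big\}.$$

Note that $\Sigma(\alpha w)=\ln\alpha+\Sigma(w)$ for $\alpha>0$. The following observation is in the spirit of Frank and Tardos [8] and of the lemma of Goemans used by Radzik [16].

LEMMA 3.1. *There is a set $\Sigma_0(w)$ of at most $n$ numbers such that every point of $\Sigma(w)$ is within $O(\Lambda)$ of $\Sigma_0(w)$.*

PROOF. Among the integer vectors with $\|g\|_\infty\le\Delta$, choose $g^1,\dots,g^n$ successively, with $g^i$ minimizing $|w^Tg|$ outside the span of its predecessors. Any such vector $g\neq 0$ can be written as $\sum_{i\le j}\lambda_ig^i$ with $\lambda_j\ne0$, and $|\lambda_i|\le(n\Delta)^n$ by Cramer's rule. Hence

$$|w^Tg^j|\le|w^Tg|\le n(n\Delta)^n|w^Tg^j|.$$

Take $\Sigma_0(w)=\{\ln|w^Tg^j|;\ w^Tg^j\ne0\}$. □

Fix a vertex $x^\sharp$ of $S_F$ and put $E_0=\Sigma(x^\sharp)$. The distance to an empty set is taken to be infinite.

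LEMMA 3.2. *Let $x\in S_I$ and $x^{-1}\equiv w+w'$. Put $E=-\Sigma(w)$ and $E'=-\Sigma(w')$. Suppose that $\operatorname{dist}(E,E_0\cup E')\ge R$, where $R$ exceeds a sufficiently large absolute multiple of $\Lambda$. Then there is an index set $J$ such that*

$$\|PXw-\mathbf 1_J\|+\|\Pi_JPXw'\|\le Ke^{-R},$$

*and $\ln x_j$ is within $O(\Lambda)$ of $E_0\cup E'$ for every $j\notin J$.*

PROOF. Choose a basis $\mathcal B$ maximizing $|\det A_{\mathcal B}X_{\mathcal B}|$. For $i\in\mathcal B$ and $j\notin\mathcal B$, let $T_{ij}=(A_{\mathcal B}^{-1}A)_{ij}x_j/x_i$. Maximality gives $|T_{ij}|\le1$. The nonzero entries of $A_{\mathcal B}^{-1}A$ have absolute values in $[1/\Delta,\Delta]$, so $T_{ij}\ne0$ implies $x_j\le\Delta x_i$. It follows that

$$|T_{ij}|\le\Delta e^{-|\ln x_i-\ln x_j|}.\tag{3.1}$$

Let $\beta$ be $X^{-1}$ times the basic solution of $\mathcal B$. Let $\omega=X(w-A^TA_{\mathcal B}^{-T}w_{\mathcal B})$, and define $\omega'$ from $w'$ in the same way. Then $\beta$ vanishes outside $\mathcal B$, while $\omega$ and $\omega'$ vanish on $\mathcal B$. The remaining entries satisfy

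$$\beta_i=1+\sum_jT_{ij},\qquad\omega_j+\omega_j'=1-\sum_iT_{ij}.\tag{3.2}$$

Cramer's rule and $b=Ax^\sharp$ show that, whenever the entry in question is nonzero,

$$\ln x_j+\ln|\beta_j|\in E_0,\qquad\ln x_j-\ln|\omega_j|\in E,\qquad\ln x_j-\ln|\omega_j'|\in E'.\tag{3.3}$$

If $\omega_j$ and $\omega_j'$ are both nonzero, their absolute values therefore differ by a factor of at least $e^R$. By (3.2), all entries of $\beta$, $\omega$ and $\omega'$ are at most $2n$ in absolute value.

Sort the numbers $\ln x_j$ and cut the list at each gap larger than $\ln(4n^2\Delta)$. This divides the indices into layers of width $O(\Lambda)$. Sum (3.2) over a layer $Y$. The terms $T_{ij}$ with both indices in $Y$ cancel, so (3.1) yields

$$\sum_{j\in Y}(\beta_j+\omega_j+\omega'_j)\ge|Y|-\tfrac14.$$

One of these $3|Y|$ entries lies in $[1/4,2n]$. By (3.3), every $\ln x_j$ is thus within $C_0\Lambda$ of $E_0\cup E\cup E'$, for an absolute constant $C_0$.

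Let $J$ consist of the indices for which $\ln x_j$ is within $C_0\Lambda$ of $E$. The last assertion of the lemma then holds. For the rest of this proof, let $\approx$ denote an error of at most $Ke^{-R}$. The separation hypothesis, (3.3) and the bound $2n$ give

$$\Pi_J\beta\approx0,\qquad\Pi_J\omega'\approx0,\qquad\Pi_J\omega\approx\omega.$$

By (3.1), also $T_{ij}\approx0$ if exactly one of $i,j$ is in $J$. Let $T'$ be obtained by setting those entries to zero.

The matrix $P$ is the projection onto $\ker[I\ \ T]$. It differs by at most $2\|T-T'\|$ from the projection onto $\ker[I\ \ T']$, which commutes with $\Pi_J$. So $P\Pi_J\approx\Pi_JP$. Since $P(\omega+\omega')=P\mathbf 1$ and $\mathbf 1-\beta\in\ker AX$, we obtain

$$PXw=P\omega\approx P\Pi_J(\omega+\omega')\approx\Pi_JP\mathbf 1=\Pi_J\big(\mathbf 1-(I-P)\beta\big)\approx\mathbf 1_J.$$

Similarly, $\Pi_JPXw'=\Pi_JP\omega'\approx P\Pi_J\omega'\approx0$. □

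We need some terminology for errors that decay away from finitely many times.

DEFINITION 3.1. Let $\mathcal T\subset\mathbf R$ be finite and nonempty, let $\tau(t)=\operatorname{dist}(t,\mathcal T)$, and let $\gamma\in\{1,1/n\}$. A *phase* is a component of $\mathbf R\setminus\mathcal T$. Its *core* is the possibly empty subinterval on which $\tau\ge C_1\Lambda/\gamma$. A function is *negligible* on a core if its norm there is at most $\exp(C_2\Lambda-\gamma\tau(t)/C_2)$. Here $C_1$ and $C_2$ are absolute constants.

We will increase $C_1$ and $C_2$ a fixed finite number of times, in all phases simultaneously. Increasing $C_1$ is called *shrinking* the cores. Negligibility is preserved by addition, by multiplication by $K$, and by enlarging $\mathcal T$. The following rules are proved in the Appendix.

PROPOSITION 3.1. *After shrinking the cores if necessary, the following statements hold.*

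(a) *A negligible function, and its integral over the core, are smaller than any prescribed bound of the form $1/K$.*

(b) *If $\dot\phi$ is negligible, then $\phi$ differs from a constant by a negligible function.*

(c) *If $|\phi|\le K$ and $\dot\phi-\lambda(t)\phi$ is negligible, where $\lambda$ is continuous and $|\lambda|\ge\gamma/4$, then $\phi$ is negligible.*

(d) *If $\phi$ is negligible and $\|\ddot\phi\|\le K$, then $\dot\phi$ is negligible.*

We can now prove the main result of this section.

THEOREM 3.1. *Let Assumption* 2.1 *hold and let $\gamma=1/n$. For every solution of* (2.1) *there is a set $\mathcal T\ni0$ of $O(n^4)$ times such that each nonempty core in $(0,\infty)$ is of one of the following two types.*

(a) *Rest. For a fixed set $U$, the function $d-\mathbf 1_U$ is negligible. For $j\notin U$, $\ln x_j$ is within $O(\Lambda)$ of $E_0\cup(-\Sigma(\eta c))$.*

(b) *Descent. For fixed disjoint sets $U$ and $N\ne\varnothing$, and $\bar r=q/|N|-1$, the functions*

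$$d-\mathbf 1_U+\bar r\,\mathbf 1_N,\qquad u-\mathbf 1_N/|N|,\qquad r-\bar r$$

*are negligible.*

PROOF. Let $y=e^{-t}PXp$ and $y'=\eta PXc=\kappa u$. Relations (2.2)–(2.4) give

$$y+y'=P\mathbf 1,\qquad d=y-ry',\qquad\dot\kappa=r\big(\kappa-\|y'\|^2\big)+y^Ty'.\tag{3.4}$$

Both $y$ and $y'$ have norm at most $3q$. Below, $\sigma_0$, $\sigma_c$ and $\sigma_p$ range over $\Sigma_0(x^\sharp)$, $\Sigma_0(c)$ and $\Sigma_0(p)$.

*Step 1.* By Lemma 2.2, each of the at most $2n^2$ functions

$$t-\sigma_p-\sigma_0,\qquad t+\ln\eta-\sigma_p+\sigma_c$$

has derivative at least $1/2$ on $[0,\infty)$. Let $\mathcal T$ consist, for now, of $0$ and the zeros of these functions. Each function then has absolute value at least $\tau/2$.

On every core, Lemmas 3.1 and 3.2 apply with $w=e^{-t}p$, $w'=\eta c$ and $R=\tau/2-O(\Lambda)$. They give a set $U$ for which $y-\mathbf 1_U$ and $\Pi_Uy'$ are negligible, and for which the second assertion in (a) holds. By continuity of $y$, the set $U$ is constant on the core. In particular, $y^Ty'$ is negligible. Shrink the cores so that $|y^Ty'|\le1/(16n)$. Then $\|y'\|^2\le n+1/8$, by (3.4).

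*Step 2.* At a point of such a core where $\kappa\ge n+1/2$, relation (3.4) reads

$$\dot\kappa=\lambda(t)(q-\kappa)+y^Ty',\qquad\lambda=1-\|y'\|^2/\kappa\ge1/(4n).\tag{3.5}$$

Since $q\ge n+1$, we have $\dot\kappa>0$ when $\kappa=n+1/2$. The core therefore consists of an initial interval on which $\kappa<n+1/2$, followed by a final interval on which $\kappa\ge n+1/2$. Either may be empty.

Add the finite endpoints of these intervals to $\mathcal T$. The phases outside them have length $O(n\Lambda)$, so their cores are empty after shrinking. On the core of a final interval, (3.5) and Proposition 3.1(c) show that $q-\kappa$ is negligible. Hence so is $r$, and (a) follows from (3.4).

*Step 3.* On an initial interval, $r\ge1/(3n)$. Add to $\mathcal T$ the zeros, in that interval, of the at most $n^2$ increasing functions $\ln\eta+\sigma_c+\sigma_0$. Now $|\mathcal T|=O(n^4)$.

On each resulting core, apply Lemma 3.2 with $w=\eta c$, $w'=e^{-t}p$ and $R=\tau/(3n)-O(\Lambda)$. We obtain a fixed set $N$ such that $y'-\mathbf 1_N$ is negligible. It is disjoint from $U$, because $\Pi_Uy'$ is negligible.

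By (3.4), $\dot\kappa-r(\kappa-|N|)$ is negligible. Proposition 3.1(c) shows that $\kappa-|N|$ is negligible as well. Since $\kappa\ge1/3$, the set $N$ is nonempty whenever the shrunken core is nonempty. Statement (b) follows. □

In words, during a rest the variables in $U$ grow like $e^t$ and the others are nearly stationary. During a descent, the variables in $N$ also decay like $e^{-(q/|N|-1)t}$. After a change of time, this is the rate found in [13] at the end of a trajectory. Theorem 3.1 shows that the same law, with varying sets $N$, governs every long descent.

**4. The total curvature of the PR trajectories.** We bound the turning inside and outside the cores separately. Outside them, time is short and Proposition 2.1 applies. Inside, we usually compare the velocity with an exponential sum.

LEMMA 4.1. *Let $v$ be $(\varrho,M)$-regular on a phase, with $1/\varrho\le K$ and $M\le K$.*

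(a) *The turning of $v$ outside the core is $O(\Lambda\gamma^{-1}\varrho^{-1}\ln M)$.*

(b) *Suppose that, on the core, $\tilde v$ is $(\varrho,K)$-regular and equals a positive function times an exponential sum with $k$ terms. If $\|v-\tilde v\|/\|v\|$ is negligible, then the turning of $v$ on the shrunken core is at most $\pi k+1$.*

PROOF. Part (a) follows from Proposition 2.1. In (b), the function $\phi=v/\|v\|-\tilde v/\|\tilde v\|$ is negligible, and $\|\ddot\phi\|\le K$ by Proposition 2.1. Parts (d) and (a) of Proposition 3.1 give $\int\|\dot\phi\|\le1$. Now apply Proposition 2.2 to $\tilde v$. □

We begin with the central path, that is, the curve of points $x(t)\in S_I$ with $x(t)^{-1}\equiv e^tc$, for $t\in\mathbf R$.

THEOREM 4.1. *Let Assumption* 2.1(a) *hold. Let $b$ and $c$ be real vectors such that* (P) *and its dual are strictly feasible and $c\notin\operatorname{range}(A^T)$. Then the central path has total curvature $O(n^4\ln^2(n\Delta))$.*

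PROOF. Take $\gamma=1$, and take $q=n+1$ in the definition of $\Lambda$. Differentiation gives $\dot x=-e^tW(x)c=-W(x)x^{-1}$. It therefore suffices to bound the turning of $v=W(x)c$. By Lemmas 2.4 and 2.3(c), $v$ is $(1/(16n),2n\Delta)$-regular.

Let $\mathcal T$ consist of $0$ and the numbers $-\sigma_0-\sigma_c$, with $\sigma_0\in\Sigma_0(x^\sharp)$ and $\sigma_c\in\Sigma_0(c)$. Apply Lemma 3.2 with $w=e^tc$, $w'=0$ and $R=\tau-O(\Lambda)$. On each core, $X^{-1}\dot x+\mathbf 1_N$ is negligible for a fixed set $N$.

By Proposition 3.1(b), $\ln x-\ln\tilde x$ is negligible, where $\tilde x_j$ is a positive constant times $e^{-t}$ for $j\in N$ and a positive constant otherwise. Put $\tilde v=W(\tilde x)c$. Lemma 2.3(c) shows that $\|v-\tilde v\|/\|v\|$ is negligible and that $\tilde v$ is $(1/(16n),2n\Delta)$-regular. Moreover, $\det(Z^T\tilde X^{-2}Z)\,\tilde v$ is a polynomial in $e^{2t}$ of degree less than $n$.

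By Lemma 4.1, each of the at most $n^2+2$ phases contributes $O(n\Lambda\ln(n\Delta))$. □

REMARK 4.1. Suppose that the path is drawn in other coordinates, by a linear map whose restriction to $\ker A$ has condition number $\chi$. The regularity constants and relative errors above grow by a factor of at most $\chi$, and exponential sums are preserved. So Theorem 4.1 holds with $\chi\Delta$ in place of $\Delta$.

We next consider an arbitrary PR trajectory. The map $x\mapsto\ln x$ is an isometry from the positive orthant, with the barrier metric $\|X^{-1}dx\|$, onto $\mathbf R^n$. The following result thus bounds the curvature in that metric.

THEOREM 4.2. *Under Assumption* 2.1*, for every maximal solution of* (2.1)*, the curve $\ln x(t)$ has total curvature $O(qn^{6.5}\ln^2(q\Delta))$.*

PROOF. The velocity of this curve is $d$, which is $(\varrho_q,5q\sqrt n)$-regular by Lemmas 2.1 and 2.4. We have $\|d\|\ge n^{-1/2}$, and on each core of Theorem 3.1, $d$ differs negligibly from a constant vector. By Lemma 4.1, the turning on $[0,\infty)$ is $O(n^4\cdot n\Lambda\varrho_q^{-1}\ln q)$. Any point of the trajectory can serve as $x(0)$, so the bound holds on $\mathbf R$. □

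The ordinary curvature is harder to control. A relatively tiny motion of the large variables can dominate $\dot x$, so Theorem 3.1 does not determine its direction. We need three more lemmas, in which Assumption 2.2 is in force.

By Cramer's rule, the nonzero coordinates and costs of vertices, and the nonzero reduced costs, then have absolute values in $[1/\Delta,\Delta]$. Let $\bar c\ge0$ be the reduced cost vector of an optimal basis, so that $\bar c\equiv c$ and $f=\bar c^Tx$. Lemma 2.3(b) gives

$$\|W(x)c\|\le2n\Delta\|X^2\bar c\|\le2n\Delta^2f^2.\tag{4.1}$$

Put $V=e^t\dot x$ and $s=e^tr\eta$. Relations (2.1) and (2.3) and the definition of $\eta$ yield

$$V=W(x)(p-sc),\qquad\dot s=-qf^{-2}c^TV.\tag{4.2}$$

LEMMA 4.2. *$V$ is $(\varrho_q,(n\Delta)^{O(1)})$-regular on $[0,\infty)$.*

PROOF. Fix $t$. On the disc of Lemma 2.4, put $\zeta(z)=s(t)-s(z)$. Then

$$V(z)=W(x(z))\big(p-s(t)c\big)+\zeta(z)W(x(z))c.\tag{4.3}$$

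By Lemma 2.3(c), the first term has norm at most $2n\Delta\|V(t)\|$. By Lemma 2.3(a),

$$|c^TW(x(z))c|\le\tfrac32f(t)^2\le2|f(z)|^2.$$

Hence (4.2) gives

$$|\dot\zeta|\le2q|\zeta|+4qn\Delta\|c\|\,f(t)^{-2}\|V(t)\|.$$

Gronwall's inequality along the radii of the disc yields $|\zeta|\le n\Delta\|c\|f(t)^{-2}\|V(t)\|$. By Lemma 2.3(c) and (4.1), the second term of (4.3) is at most $(n\Delta)^{O(1)}\|V(t)\|$. □

LEMMA 4.3. *The turning of $V$ on a shrunken descent core is $O(n^2)$.*

PROOF. By Theorem 3.1(b), $u^Td+\bar r$ is negligible, and $\bar r\ge1/n$. Thus $\|c\|\,\|\dot x\|\ge|\dot f|\ge f/(2n)$. Together with (4.1) and $r\eta f\le q$, this gives

$$s\,\|W(x)c\|\le K\|V\|.\tag{4.4}$$

Let $\bar d=\mathbf 1_U-\bar r\mathbf 1_N$. By Proposition 3.1(b), there are functions $\tilde x_j=\alpha_je^{\bar d_jt}$ and $\tilde s=\alpha e^{(1+\bar r)t}$, with positive coefficients, such that $\ln x-\ln\tilde x$ and $\tilde s/s-1$ are negligible. Put $\tilde V=W(\tilde x)(p-\tilde sc)$.

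By (4.4) and Lemma 2.3(c), $\|V-\tilde V\|/\|V\|$ is negligible, and $\tilde s\|W(\tilde x)c\|\le K\|\tilde V\|$. For $|z-t|\le\varrho_q$, Lemma 2.3 applies to the pair $\tilde x(t),\tilde x(z)$, and $|\tilde s(z)-\tilde s(t)|\le\tilde s(t)$. Splitting $\tilde V(z)$ as in (4.3) shows that $\tilde V$ is $(\varrho_q,K)$-regular.

The adjugate of $Z^T\tilde X^{-2}Z$ is a polynomial of degree less than $n$ in $e^{-2t}$ and $e^{2\bar rt}$. So $\det(Z^T\tilde X^{-2}Z)\tilde V$ is an exponential sum with at most $2n^2$ terms. Now apply Lemma 4.1(b). □

During a rest, the trajectory passes a saddle point on the boundary of $S_F$. Here we use the differential equation for $V$.

LEMMA 4.4. *A shrunken rest core contains an interval of length $O(\Lambda)$ outside which the turning of $V$ on the core is $O(1)$.*

PROOF. We may assume that the core stays nonempty when it is shrunk. Let $B$ be the complement of $U$.

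*Step 1. Location of the trajectory.* Since $qu=P(\mathbf 1-d)$, the function $qu-P\mathbf 1_B$ is negligible. Up to negligible errors, therefore,

$$\mathbf 1^Tu\le n/q,\qquad q\|u\|^2\le n/q.\tag{4.5}$$

We claim that $f\ge1/K$. Write $x$ as a convex combination of at most $n$ vertices, and let $y$ be a vertex of weight at least $1/n$. If $c^Ty>0$, then $f\ge1/(n\Delta)$. Otherwise $u^T(\mathbf 1-X^{-1}y)=1$. Since $x_j\ge1/(n\Delta)$ on the support of $y$, (4.1) gives

$$1-\mathbf 1^Tu=-f^{-1}y^TX^{-2}W(x)c\le Kf.$$

The claim now follows from (4.5).

Consequently $\eta=\kappa/f\le K$. Under Assumption 2.2, the sets $E_0$ and $\Sigma(c)$ lie within $O(\Lambda)$ of $0$. Theorem 3.1(a) then gives $x_j\ge1/K$ for $j\in B$.

For $j\in U$, we have $d_j\ge1/2$ and $x_j\le\Delta$ throughout the core. Integrating backward from its right end shows that $x_j$ is negligible. By Proposition 3.1(b), $x-\bar x$ is negligible for a constant vector $\bar x$ with $\bar x_U=0$. The entries of $\bar x_B$, and $\bar f=c^T\bar x$, lie in $[1/K,K]$.

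*Step 2. An equation with nearly constant coefficients.* Let $L=\{g\in\ker A;\ g_U=0\}$. Put $\langle g,h\rangle=g_B^T\bar X_B^{-2}h_B$, and let $|\cdot|$ be the norm that this form defines on $L$. Define $\bar Ww\in L$ by requiring $\langle g,\bar Ww\rangle=g^Tw$ for all $g\in L$.

We show that $W(x)-\bar W$ is negligible. Let $\|w\|=1$ and $h=W(x)w$. Then $\|X^{-1}h\|\le\Delta$, so $h_U$ is negligible. By Cramer's rule, some $h'\in\ker A$ has $h_U'=h_U$ and $\|h'\|\le K\|h_U\|$. For $g\in L$ we have $g^TX^{-2}h=g^Tw$. Hence $\langle g,h-h'-\bar Ww\rangle$ is $\|g\|$ times a negligible quantity. Taking $g=h-h'-\bar Ww$ proves the assertion.

With $D=\operatorname{diag}(d)$, differentiation of (4.2) gives

$$\dot V=2W(x)X^{-2}DV+qf^{-2}(c^TV)W(x)c.$$

Here $D-(I-\Pi_B)$ is negligible, $\|W(x)X^{-2}\|\le K$, and $W(x)X^{-2}V=V$. Let $a=q\bar Wc/\bar f^2$. For $h\in\ker A$, let $\bar Qh$ be the projection of $h$ onto $L$ with respect to $\langle\cdot,\cdot\rangle$, and put

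$$Gh=2(h-\bar Qh)+(c^Th)a.$$

Then $\|a\|\le K$, $\|G\|\le K$, and $\|\dot V-GV\|/\|V\|$ is negligible.

The subspace $L$ is invariant under $G$. On $L$, the map $G$ is $h\mapsto(c^Th)a$, which is self-adjoint for $\langle\cdot,\cdot\rangle$ and has norm $\lambda=c^Ta$. Since $\lambda-q\|u\|^2$ is negligible, (4.5) gives $0\le\lambda\le1$. Also, $G-2I$ maps $\ker A$ into $L$. Therefore

$$Q=\frac{G(G-\lambda I)}{2(2-\lambda)}$$

is a projection with kernel $L$, and it satisfies $GQ=QG=2Q$ and $\|Q\|\le K$.

*Step 3. Passage of the saddle.* Put $V^+=QV$, $V^-=V-V^+$, and

$$\xi=\frac{\|V^+\|}{\|V^+\|+|V^-|}.$$

The denominator is within a factor $K$ of $\|V\|$. Up to negligible multiples of $\|V\|$, the derivative of $\|V^+\|$ is $2\|V^+\|$, and that of $|V^-|$ is at most $|V^-|$. Hence, almost everywhere,

$$\dot\xi\ge\xi(1-\xi)-e_0(t),\tag{4.6}$$

where $e_0\geq0$ is negligible.

Let $\varepsilon=e^{-C\Lambda}$, with $C$ a sufficiently large absolute constant. The factors $K$ below do not depend on $C$. Shrink the core so that $e_0$ and $\|\dot V-GV\|/\|V\|$, as well as their integrals, are at most $\varepsilon^2$.

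Then $\dot\xi\ge\xi(1-\xi)/2$ whenever $\varepsilon\le\xi\le1-\varepsilon$. So the core consists of three consecutive, possibly empty, intervals:

- $\mathcal I_1$, on which $\xi\le\varepsilon$;
- $\mathcal I_2$, of length at most $4\ln(1/\varepsilon)=O(\Lambda)$;
- $\mathcal I_3$, on which $\xi\ge1-\varepsilon$.

Integrating (4.6) gives $\int_{\mathcal I_1}\xi\le4\varepsilon$ and $\int_{\mathcal I_3}(1-\xi)\le4\varepsilon$. On $\mathcal I_3$, the integral of $\|\dot V-2V\|/\|V\|$ is thus at most $K\varepsilon$, and the turning is at most $1$. On $\mathcal I_1$,

$$\dot V=(c^TV)a+\|V\|e_1(t),\qquad\int_{\mathcal I_1}\|e_1\|\le K\varepsilon.\tag{4.7}$$

*Step 4. The turning on $\mathcal I_1$.* If $a=0$, then (4.7) finishes the proof. Suppose that $a\ne0$. The space $L$ is spanned by integer vectors with entries at most $\Delta$ in absolute value, and one of these, say $g$, has $|c^Tg|\ge1$. Hence $c^T\bar Wc\ge1/|g|^2$, so $\lambda\ge1/K$.

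Let $\psi=c^T\hat V$, and let $\varphi\in[0,\pi]$ be the angle between $V$ and $a$. By (4.7), almost everywhere,

$$\|d\hat V/dt\|\le|\psi|\,\|a\|\sin\varphi+\|e_1\|,\qquad\big|\dot\varphi+\psi\|a\|\sin\varphi\big|\le\|e_1\|,\tag{4.8}$$

$$\big|\dot\psi-\psi(\lambda-\psi\,a^T\hat V)\big|\le K\|e_1\|.$$

Put $\psi_0=\lambda/(2\|a\|)\ge1/K$. Wherever $|\psi|\le\psi_0$, the last inequality gives

$$d|\psi|/dt\ge\lambda|\psi|/2-K\|e_1\|.\tag{4.9}$$

By the choice of $\varepsilon$, the integral of the last term is at most $\psi_0/2$.

Up to the first time at which $|\psi|\ge\psi_0$, integration of (4.9) gives $\|a\|\int|\psi|\le3/2$. After that time, (4.9) keeps $|\psi|\ge\psi_0/2$, so $\psi$ has constant sign. The second inequality in (4.8) then bounds the integral of $|\psi|\,\|a\|\sin\varphi$ over the rest of $\mathcal I_1$ by $\pi+1$. By the first inequality in (4.8), the turning on $\mathcal I_1$ is $O(1)$. □

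These lemmas give the main result on PR trajectories.

THEOREM 4.3. *Under Assumptions* 2.1 *and* 2.2*, every maximal PR trajectory has total curvature*

$$O\big(qn^{6.5}\ln^2(q\Delta)\big).$$

*Its Euclidean length is bounded by the same expression times the diameter of $S_F$.*

PROOF. Consider the $O(n^4)$ phases of Theorem 3.1. By Lemmas 4.3 and 4.4, the turning of $V$ in each phase is $O(n^2)$, apart from at most three intervals of total length $O(n\Lambda)$. By Lemma 4.2 and Proposition 2.1, these intervals contribute

$$O\big(n\Lambda\varrho_q^{-1}\ln(n\Delta)\big)=O\big(qn^{2.5}\ln^2(q\Delta)\big).$$

Summing over the phases proves the curvature bound on $[0,\infty)$. It holds on $\mathbf R$ because $x(0)$ is arbitrary.

For any $t_0<t_1$, integration by parts gives

$$\int_{t_0}^{t_1}\|\dot x\|\,dt=\hat V(t_1)^T\big(x(t_1)-x(t_0)\big)-\int_{t_0}^{t_1}\big(x-x(t_0)\big)^T\frac{d\hat V}{dt}\,dt.\tag{4.10}$$

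So the length is at most the diameter times one plus the total curvature. □

Neither $\Delta$ nor $q$ can simply be dropped from the ordinary curvature bounds. The examples of [1] show that Theorem 4.1 has no version polynomial in $n$ alone. As $q\to\infty$, the field $\Phi_q$ and its derivatives converge to those of the affine scaling field, uniformly on compact subsets of $S_I$. The trajectories of [11] have exponential length, and hence exponential total curvature by (4.10). Thus Theorem 4.3 has no version that is polynomial in the input size and independent of $q$.

We have not optimized the exponents, and we have not treated the range $n\le q<n+1$. We do not know whether the dependence on $b$ and $c$ can be removed from Theorem 4.3, as it is in Theorems 4.1 and 4.2.

**5. Appendix.** It remains to prove Propositions 2.1, 2.2 and 3.1. We use Crofton's formula on the sphere (see Milnor [12]; it is also the starting point of [4] and [5]). It states that, if $w$ is a standard Gaussian vector, the turning of $v$ on $\mathcal I$ is $\pi$ times the expected number of zeros of $w^Tv(t)$ in $\mathcal I$.

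PROOF OF PROPOSITION 2.1. Fix a real $t$. For $|z-t|=\varrho$, concavity of the logarithm gives

$$\mathbf E\ln|w^Tv(z)|\le\ln\|v(z)\|\le\ln\big(M\|v(t)\|\big).$$

Since $v(t)$ is real, $w^T\hat v(t)$ is standard normal, and so $\mathbf E\ln|w^Tv(t)|\ge\ln\|v(t)\|-1$. By Jensen's formula, the expected number of zeros of $w^Tv$ in $|z-t|\le\varrho/2$ is at most $(1+\ln M)/\ln2$. Covering the interval by such discs and applying Crofton's formula proves the first assertion. The second follows from Cauchy's estimates $\|v^{(k)}(t)\|\le k!\,M\varrho^{-k}\|v(t)\|$ for $k=1,2$. □

PROOF OF PROPOSITION 2.2. Almost surely, $w^Tv$ is a nonzero real exponential sum with at most $k$ terms. By Rolle's theorem and induction, it has at most $k-1$ real zeros. Apply Crofton's formula. □

PROOF OF PROPOSITION 3.1. Statement (a) follows by increasing $C_1$, since $1/\gamma\le e^\Lambda$. For (b), integrate $\dot\phi$ from $t$ to the midpoint of the phase, or to its infinite end if it has one. Along this interval, $\tau$ increases at unit rate.

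For (c), reverse time if necessary so that $\lambda\le-\gamma/4$. For $t_0<t$ in the core,

$$|\phi(t)|\le Ke^{-\gamma(t-t_0)/4}+\int_{t_0}^te^{-\gamma(t-s)/4}\,e^{C_2\Lambda-\gamma\tau(s)/C_2}\,ds.$$

Let $t_0$ tend to the left end of the core. In the limit, $t-t_0\ge\tau(t)-C_1\Lambda/\gamma$, so the first term is negligible. We may assume $C_2\ge8$. Since $\tau(s)\ge\tau(t)-(t-s)$, the integral is negligible too.

For (d), let $\delta(t)$ be the maximum over $[t,t+1]$ of the negligible bound on $\|\phi\|$. Shrink the core so that this interval lies in the original core and $\delta\le1$. Taylor's formula with step $\sqrt\delta$ gives $\|\dot\phi(t)\|\le(2+K)\sqrt{\delta(t)}$, which is negligible. □
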